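# Money-Back Guarantees with a Fixed Return Time and Time-Varying Demand: Pricing to Within $\varepsilon\sqrt c$ Is Tractable, to Within $c^{1/2-\varepsilon}$ NP-Hard

Claude

*Autonomous unpublished manuscript*

A retailer sells $c$ units of one product over $T$ periods. In each period he sets a price and decides whether to offer a money-back guarantee (MBG). A misfit unit sold with an MBG comes back after a fixed time and can be resold. Liu and Chen (2022) noted that the dynamic program suffers from the curse of dimensionality, and solved a fluid approximation. We determine how close polynomial-time policies can come to the optimal policy when valuations are bounded, the fit probability is fixed, and demand may vary over time. For every fixed $\varepsilon>0$, a randomized policy running in time polynomial in $T$ loses at most $\varepsilon\sqrt c$. Conversely, computing the optimal revenue to within $c^{1/2-\varepsilon}$ is NP-hard, and no polynomial-time policy guarantees that loss unless RP = NP. The lower bound uses time-varying valuations. It holds for every rational fit probability in $(0,1)$ and every rational hassle cost at which an MBG can be useful, even when returns are the only source of randomness.

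*Key words:* revenue management; dynamic pricing; money-back guarantee; product return; computational complexity

## 1. Introduction

Online apparel retailers get back as much as a fifth of what they sell, largely through money-back guarantees (Liu and Chen 2022). When the season is short and stock cannot be replenished, these units are an important source of supply. The right price today then depends on the units that customers are still holding and on the dates when they may come back.

Liu and Chen (2022) formulate the joint pricing and MBG problem. They solve it when returns are instant. With a fixed return time $\tau$, the state must record the last $\tau$ periods of sales, so they turn to a fluid model and test the resulting heuristic by simulation. They leave open both the analysis of the stochastic system and the treatment of valuations that change over the season.

A large state space does not by itself make a problem hard. Network revenue management also has exponentially many states, yet under stationary demand simple policies lose only a constant amount. Fluid policies typically lose on the order of $\sqrt c$. The question is therefore how much of this loss an efficient policy can recover when returns are delayed. We answer it for bounded valuations, a fixed fit probability, and general time-varying demand.

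First, the coefficient of $\sqrt c$ can be made arbitrarily small. For each fixed $\varepsilon>0$ we construct a randomized polynomial-time policy that loses at most $\varepsilon\sqrt c$ against the optimal policy (Theorem 1). It needs no concavity or nondegeneracy condition and allows any return time. When $T=O(c)$, a single polynomial-time policy loses $o(\sqrt c)$.

Second, the exponent $1/2$ cannot be lowered unless RP = NP (Theorem 2). This holds whenever the hassle cost is low enough for an MBG to be of any use, and already for instances with $T=O(c)$. Under the randomized Exponential Time Hypothesis, even $\sqrt c/(\log c)^{38}$ is out of reach. With instant or geometric return times, the problem is solvable exactly in polynomial time. The barrier thus comes from the fixed delay.

The lower bound rests on an effect that a fluid model cannot see. The date of an MBG sale fixes the date on which the retailer learns whether the unit comes back. Two selling schedules can give the same distribution of total supply and still differ in what he knows at each later decision. We show that choosing among such schedules encodes the maximum clique problem, with nearly $\sqrt c$ of revenue at stake.

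Section 2 reviews related work and Section 3 gives the model. Section 4 constructs the policy and Section 5 the hard instances. Section 6 treats continuous valuations and large hassle costs, and Section 7 concludes. Proofs are in the appendix.

## 2. Literature Review

The marketing and operations literatures explain when an MBG pays. Davis et al. (1995) compare the seller's salvage value with the buyer's cost of returning. Su (2009) studies refund policies in supply chains, and Akcay et al. (2013) allow returned units to be resold.

Dynamic pricing of a limited inventory goes back to Gallego and van Ryzin (1994), who prove a square-root loss bound for the fluid price. Under regularity conditions, Jasin (2014) obtains logarithmic loss, and Wang and Wang (2022) obtain constant loss against the optimal policy, which is also our benchmark. Bumpensanti and Wang (2020) and Vera et al. (2021) give constant-loss policies for discrete allocation and pricing problems. None of these models has returns.

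Closest to our work are Liu and Chen (2022), whose model we use, and Hu et al. (2019), who show that returns make pricing non-Markovian in general and propose heuristics. Liang et al. (2025) study returns within a grace period when stock can be replenished. Chen et al. (2026) prove a square-root lower bound for allocation with exogenous replenishment. Their benchmark sees the future, so the bound reflects missing information. Our benchmark has the same information as the policy, so our bound is purely computational. We know of no earlier hardness result for the MBG model, and of no guarantee below order $\sqrt c$ for general time-varying demand.

A further line of work studies the complexity of optimal online policies. Papadimitriou et al. (2021) prove that online stochastic matching is PSPACE-hard to approximate, using many distinct resources. Halman et al. (2009) show that single-item inventory control is hard to solve exactly but has a fully polynomial approximation scheme. Our problem has one product and unit demands, and has no such scheme unless P = NP.

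We borrow several tools. The policy uses the embedding of Skorokhod (1965), the rounding argument of Bárány and Grinberg (1981), and the idea of enumerating small decision trees (Bhalgat et al. 2011). The reduction uses the theorem of Motzkin and Straus (1965) and martingale multipliers in the spirit of Brown et al. (2010).

## 3. The Model with a Fixed Return Time

### 3.1. Consumer Valuations

In period $t=1,\dots,T$ a customer arrives with probability $\lambda_t$. Her valuation $V_t$ has finite support in $[0,1]$, and $\bar F_t(v)=\mathbb P(V_t\ge v)$. The product fits with probability $\beta\in(0,1)$, and returning it costs her $h\in[0,1]$. Arrivals, valuations and fits are independent. Write
$$q=1-\beta,\qquad \nu=q\beta .$$

As in Liu and Chen (2022), we work with the perceived price $v\in[0,1]$: the customer buys if $V_t\ge v$. The posted price is $\beta v$ without an MBG and $v-qh/\beta$ with one. A sale therefore earns $\beta v$ or $\beta v-qh$ in expectation.

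### 3.2. The Retailer's Problem

The retailer starts with $c$ units, where $1\le c\le T$. In period $t$ he either closes or, if he has stock, chooses a perceived price $v_t$ and an MBG indicator $m_t\in\{0,1\}$. It suffices to consider prices in the support of $V_t$. The sale probability and expected revenue are
$$x_t=\lambda_t\bar F_t(v_t),\qquad r_t=x_t(\beta v_t-m_tqh),$$
and both are zero if he closes.

A misfit unit sold with an MBG in period $t$ is back in stock at the start of period $t+\tau$. The retailer learns nothing about the fit before then. Up to a shift of $\tau$ by one, this is problem (5) of Liu and Chen (2022), with demand allowed to depend on $t$.

Let $V^*$ be the optimal expected revenue. The *loss* of a policy is $V^*$ minus its expected revenue. We treat $\beta$ as a fixed rational number. The other data are rational and are listed period by period, so the input has length at least $T$. A policy is *polynomial-time* if it computes each action from the input and the history in time polynomial in that length. A randomized policy may toss coins of rational bias. Constants in $O(\cdot)$ depend only on $\beta$ and on any subscripts shown.

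### 3.3. Benchmarks

With instant returns, the state is the stock level. With geometric return times, it is the stock level and the number of undecided buyers (Liu and Chen 2022, sections 3 and 6.1). In both cases backward induction is exact and takes polynomial time, even with time-varying demand. With a fixed return time, the state records the dates of up to $c$ outstanding sales. This gives at most $(c+1)(T+1)^c$ states per period, which is polynomial when $c$ is bounded.

## 4. A Policy with Loss $\varepsilon\sqrt c$

### 4.1. Relaxing the Inventory Constraints

Call a policy *unconstrained* if it may sell without stock. Let $O_t$ be cumulative sales minus cumulative returns through period $t$, and let $D=\max_t(O_t-c)^+$. The *penalized value* of the policy is $\mathbb E[\sum_t r_t-D]$.

**Lemma 1.** *Every unconstrained policy can be converted, with polynomial overhead, into a feasible randomized policy whose expected revenue is at least its penalized value.*

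Let $S_t$ and $B_t$ indicate a sale and a return in period $t$. Quantities with nonpositive time index are zero. We split the randomness into three martingales, which we call *streams*:
$$X^1_t=\sum_{j\le t}(1-m_j)(S_j-x_j),\quad X^2_t=\sum_{j\le t}m_j(S_j-x_j),\quad X^3_t=\sum_{j\le t}(B_j-qm_{j-\tau}S_{j-\tau}).$$
Then $O_t=I_t+\Psi_t(X)$, where
$$I_t=\sum_{j\le t}x_j-q\sum_{j\le t-\tau}m_jx_j,\qquad \Psi_t(X)=X^1_t+X^2_t-qX^2_{t-\tau}-X^3_t .$$
The fluid model drops $\Psi_t(X)$, which is of order $\sqrt c$. To do better we must account for this term, whose law depends on the policy. We give each stream a *clock*, determined by the actions, that tracks its variance:
$$A^1_t=\sum_{j\le t}(1-m_j)x_j(1-x_j),\quad A^2_t=\sum_{j\le t}m_jx_j(1-x_j),\quad A^3_t=\nu\sum_{j\le t-\tau}m_jx_j .$$

**Lemma 2.** *Consider a deterministic unconstrained policy with $\sum_tx_t=O(c)$ on every path. It can be simulated from independent Brownian motions $W^1,W^2,W^3$ so that $X^k_t=W^k(\sigma^k_t)$, where the first $t$ periods use $W^k$ only on $[0,\sigma^k_t]$. Moreover,*
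$$\mathbb E\max_{k,t}(X^k_t)^2=O(c),\qquad \mathbb E\max_{k,t}(\sigma^k_t-A^k_t)^2=O(c).$$

Measured on its own clock, each stream thus looks the same under every policy.

### 4.2. Signal Plans

Fix an integer $J\ge2$ and a rational $\delta\in(0,1/3]$, and let $c$ be large in terms of both. Put
$$\Delta=\Big\lceil\sqrt{3c/(\beta J)}\Big\rceil^2 .$$
The *checkpoints* are the periods divisible by $\lfloor\delta\Delta\rfloor$. No clock advances by more than $\delta\Delta$ from one checkpoint to the next.

Let $G$ be standard normal. Cut the real line into $H$ intervals of equal probability under $G$, and give each a rational representative. Write $\langle z\rangle$ for the representative of the interval containing $z$. Choose $H=H(J)$ and the representatives so that $\mathbb E|G-\langle G\rangle|\le1/J$.

A *signal plan* is a deterministic rule that chooses actions without seeing sales or returns. At the end of a checkpoint period it may draw *signals*, one at a time, each for a stream of its choice. Signals are independent copies of $\langle G\rangle$, and later choices may depend on them. Let $n^k_t$ count the signals drawn for stream $k$ through period $t$, and let $Y^k_t$ be $\sqrt\Delta$ times their sum. The plan's *payoff* is
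$$\sum_tr_t-\max_t\big(I_t+\Psi_t(Y)-c\big)^+, \tag{1}$$
and its *value* is the expected payoff. The plan is *$\rho$-admissible* if, for every outcome of the signals and all $k$ and $t$:

- (a) $\sum_jx_j\le 2c/\beta+\rho\Delta$ and $n^k_T\le J$;
- (b) $A^k_t\le(n^k_t+1+\rho)\Delta$;
- (c) $|A^k_t-j\Delta|\le\rho\Delta$ if the $j$th signal of stream $k$ is drawn in period $t$.

An admissible plan draws one signal for each $\Delta$ units of clock time, and at most $3J$ in all. The next three lemmas show that a good plan exists, can be found, and can be implemented.

**Lemma 3.** *Some $\delta$-admissible plan has value at least $V^*-O(J^{-1/4}\sqrt c)-O_{J,\delta}(1)$.*

**Lemma 4.** *One can compute a $2\delta$-admissible plan whose value is at least that of every $\delta$-admissible plan minus $O(J)$. The running time is $(2+T/c)^{O_{J,\delta}(1)}$ times a fixed polynomial in the input length.*

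To implement a plan, follow its actions. When it asks for a signal of stream $k$ in period $t$, supply
$$\big\langle (X^k_t-X^k_{t'})/\sqrt\Delta\big\rangle , \tag{2}$$
where $t'$ is the period of that stream's previous signal, or $0$ if there is none. In evaluating (2), replace the interval endpoints by rationals within $\delta$ of them. This defines an unconstrained policy.

**Lemma 5.** *If a $2\delta$-admissible plan has value $U\ge V^*-\sqrt c$, its implementation has penalized value at least*
$$U-O(J^{-1/4}\sqrt c)-O_J(\delta^{1/8}\sqrt c)-O_{J,\delta}(1).$$

### 4.3. Performance of the Policy

**Theorem 1.** *Fix $\beta$ in the model of Section 3.*

*(i) For every fixed $\varepsilon>0$, some randomized polynomial-time policy has loss at most $\varepsilon\sqrt c$ on every instance. Also, $V^*$ can be computed to within $\varepsilon\sqrt c$ in polynomial time.*

*(ii) For every fixed $C$, some randomized polynomial-time policy has loss $o(\sqrt c)$ as $c\to\infty$, uniformly over instances with $T\le Cc$.*

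Apart from stockouts, a retailer with a large inventory therefore needs to revise his schedule of prices and MBG decisions only a bounded number of times. That number does not grow with the horizon or the return time. The running time grows very quickly in $1/\varepsilon$, so we do not propose the policy for direct use.

## 5. Hardness of Smaller Losses

### 5.1. The Instances

Take a graph on $\{1,\dots,N\}$ with at least one edge and with clique number $\omega$. By adding isolated vertices we may assume that $N$ is large. Let $Q(y)=2\sum_{\text{edges }ij}y_iy_j$. Motzkin and Straus (1965) prove that
$$\max\Big\{Q(y):y\ge0,\ \sum_iy_i=1\Big\}=1-1/\omega . \tag{3}$$

Write $y[i,j]=y_i+\dots+y_j$, with empty sums equal to zero. For $i<j$,
$$2y_iy_j=y[i,j]^2-y[i+1,j]^2-y[i,j-1]^2+y[i+1,j-1]^2 .$$
We can therefore list $n\le2N^2$ nonempty intervals $[i_e,j_e]$, possibly repeated, and signs $\theta_e=\pm1$ such that
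$$\sum_{e=1}^n\theta_e\,y[i_e,j_e]^2=-Q(y). \tag{4}$$

Let $s$ be a multiple of the denominator of $\beta$ with $N^{15}\le s\le2^N$. Set
$$R=N^3,\quad L=N^{22},\quad K=s^2,\quad M=L^2K,\quad c=M+K,\quad \tau=4c,\quad T=2\tau,$$
$$\gamma=\frac1{12R(n+1)},\qquad p_e=\frac12-6R\gamma e .$$

Each period has either no customer or one customer with a known *value* $w\in[0,1]$. For now, serving her earns $w$ with or without an MBG. The proof of Theorem 2 converts values into valuations and restores the hassle cost.

**Timing.** Lay out consecutive blocks in $\{1,\dots,\tau\}$ in the order

batch 0, slot 0, batch 1, slot 1, …, batch $N$, slot $N$, slot $N+1$.

In the first half of the season, customers arrive only in the batches. In the second half, they arrive only in the slots, shifted by $\tau$. So in slot $i$ the retailer has seen exactly the returns of the batches numbered at most $i$. No second-half sale comes back within the season.

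**First-half customers.** Batch 0 has $M$ customers of value 1. Batch $i\ge1$ has $K$ customers of value
$$w_i=\frac34+\frac{\gamma\nu}{ns}\sum_e\alpha_{ei},\qquad \alpha_{ei}=\begin{cases}0,&i<i_e,\\ 1/2,&i_e\le i\le j_e,\\ 1,&i>j_e.\end{cases} \tag{5}$$

**Second-half customers.** Let $\Lambda\sim\mathrm{Bin}(M,q)$ and $Z=\Lambda+qK$. Put $\ell_0=2K$, $\ell_n=c$, and
$$\ell_e=\min\{z:\mathbb P(Z\le z)\ge e/n\}\quad\text{for }0<e<n.$$
Every atom of $Z$ has mass $O(1/(Ls))$, and Chebyshev's inequality gives $\mathbb P(Z\le2K)=O(1/M)$. Hence
$$\mathbb P(\ell_{e-1}<Z\le\ell_e)=1/n+O(1/(Ls)), \tag{6}$$
and so $\ell_e-\ell_{e-1}>8Rs$.

For a convex function $f$ on $[-R,R]$, the *$f$-ladder at $p_e$* consists of $2Rs$ customers with values
$$p_e-\gamma s\big[f(l/s)-f((l-1)/s)\big],\qquad l=-Rs+1,\dots,Rs .$$
We use the functions
$$f_e(a)=a^2+\eta_ea^4\ \text{ with }\ \eta_e=\frac{\theta_e}{12R^2},\qquad g(b)=b^2 .$$
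Table 1 lists the second-half customers. *Group $e$* consists of the $\ell_e-\ell_{e-1}$ customers in the three middle rows.

**Table 1. Customers in the second half**

| Type | Number | Value | Slot |
|---|---|---|---|
| Premium | $2K$ | $1/2$ | $N+1$ |
| Flat, group $e$ | $\ell_e-\ell_{e-1}-4Rs$ | $p_e$ | $i_e-1$ |
| First ladder, group $e$ | $2Rs$ | $f_e$-ladder at $p_e$ | $j_e$ |
| Second ladder, group $e$ | $2Rs$ | $g$-ladder at $p_e$ | $N+1$ |
| Salvage | $c$ | $0$ | end of $N+1$ |

There are $M+NK+2c\le\tau$ customers in all, so the blocks fit. On $[-R,R]$ we have $f_e''\ge1$ and $|f_e'|,|g'|<3R$. The values in group $e$ therefore lie within $3R\gamma$ of $p_e$, and every other second-half value differs from $p_e$ by at least $3R\gamma$.

### 5.2. The Value of a Selling Schedule

**Lemma 6.** *Any first-half decisions can be modified, in polynomial time and without lowering the best attainable revenue, so that every sale carries an MBG, all of batch 0 is served, and exactly $K$ other customers are served.*

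The first half thus reduces to a *schedule* $y\ge0$ with $\sum_iy_i=1$, where $Ky_i$ customers of batch $i$ are served. Let $V(y)$ be the best expected revenue under $y$.

Identify $\Lambda$ with the number of returns from batch 0. Then $Z$ is the forecast, made in slot 0, of the total second-half supply. Let $U(z,y)$ be the optimal expected second-half revenue given $Z=z$. Let $\Gamma(z)$ be the sum of the $z$ highest second-half values. Call $z$ *interior to group $e$* if $\ell_{e-1}+4Rs\le z\le\ell_e-4Rs$.

**Lemma 7.** *Uniformly over schedules $y$ and possible values $z$ of $Z$:*

*(i) $0\le\Gamma(z)-U(z,y)\le s$;*

*(ii) if $z$ is interior to group $e$, then*
$$\Gamma(z)-U(z,y)=\gamma s\Big[\nu\sum_i\alpha_{ei}y_i+\frac{\nu^2\theta_e}{64R^2}\,y[i_e,j_e]^2+O(R^{-4})\Big].$$

Intuitively, the returns of batch 0 make one group marginal, chosen almost uniformly at random. The retailer must decide on that group's flat customers before he sees the returns of batches $i_e,\dots,j_e$. He then corrects his forecast error along the ladders. The cost of the correction involves the fourth moment of the error, which is quadratic in $y[i_e,j_e]$. The values (5) cancel the linear terms, and the quadratic terms add up to $Q$.

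**Proposition 1.** *Let $C_0=M+3K/4+\mathbb E\,\Gamma(Z)$ and $\kappa=\gamma s\nu^2/(64nR^2)$. Uniformly over schedules,*
$$V(y)=C_0+\kappa\big[Q(y)+O(N^{-4})\big].$$

### 5.3. The Lower Bound

The scale $\kappa$ is $\sqrt c$ divided by a polynomial in $N$. Since we can increase $s$ without changing $N$, we obtain the following result.

**Theorem 2.** *Fix rational $\beta\in(0,1)$ and $h\in[0,\beta)$, and fix $\varepsilon\in(0,1/2)$. Consider instances with $T=2\tau=8c$ whose arrivals and valuations are deterministic and time-varying.*

*(i) Computing $V^*$ to within $O(c^{1/2-\varepsilon})$ is NP-hard.*

*(ii) If a polynomial-time policy has loss $O(c^{1/2-\varepsilon})$ on all these instances, then RP = NP. If the policy is deterministic, then P = NP.*

*(iii) Under the randomized Exponential Time Hypothesis, no polynomial-time policy has loss $O(\sqrt c/(\log c)^{38})$ on all these instances.*

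Part (iii) uses only the following consequence of the hypothesis: no randomized algorithm decides the clique problem on $N$ vertices in time $2^{o(N)}$ (Impagliazzo et al. 2001). Because $V^*\le c$, part (i) also rules out a fully polynomial approximation scheme unless P = NP.

## 6. Extensions

### 6.1. Continuous Valuations

Liu and Chen (2022) assume that valuations have an increasing failure rate. Both theorems carry over to that setting when valuations are bounded.

**Proposition 2.** *(i) For arbitrary valuation distributions on $[0,1]$ and any positive integer $k$, restricting perceived prices to multiples of $1/k$ lowers $V^*$ by at most $T/k$. Hence Theorem 1 holds whenever $\bar F_t$ can be evaluated at rational points in polynomial time.*

*(ii) Theorem 2, apart from its sentence on deterministic policies, remains true when each valuation is uniform on an interval, and so has an increasing failure rate.*

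### 6.2. Large Hassle Costs

The condition $h<\beta$ in Theorem 2 cannot be weakened.

**Proposition 3.** *If $h\ge\beta$, it is optimal never to offer an MBG, and the problem of Section 3 is solvable exactly in polynomial time.*

## 7. Conclusions

For dynamic pricing with MBGs, a fixed return time and bounded time-varying valuations, we have located the limit of polynomial-time policies. Any fixed multiple of $\sqrt c$ is an attainable loss. When $h<\beta$, no smaller power of $c$ is attainable unless RP = NP. The choice between fixed and geometric return times therefore decides whether the model can be solved efficiently.

Two questions remain. First, our hard instances use narrow valuation distributions that move up and down over the season. The lower bound does not cover stationary, steadily falling or uniformly smooth demand, where smaller losses may be attainable. Second, it would be valuable to reach the guarantee of Theorem 1 with a policy simple enough for practice.

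## Appendix: Proofs

For Section 4 we use the following accounting. Give every sale, with or without an MBG, an independent fit indicator. Book $v_t-m_tqh/\beta\le1$ if the unit fits, and zero otherwise. This leaves expected revenue unchanged. Units that fit never return, so a feasible policy makes at most $c$ fitting sales.

### Proof of Lemma 1

Run the unconstrained policy on a shadow system. When real stock is available, take the policy's action and report the real outcome to it. Otherwise close, and simulate the sale, its fit and any return. The shadow system has the law of the unconstrained one.

Let $P_t$ be the number of simulated sales minus simulated returns through period $t$. The real stock is $c-O_t+P_t$. The count $P_t$ increases only in periods when the real stock is zero, and then $P_t=O_t-c\le D$. Hence $P_T\le D$. Every simulated sale that fits is counted in $P_T$, so the booked revenue forgone is at most $D$. ∎

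### Proof of Lemma 2

In each period, generate first the return, then the action, then the sale. To generate a Bernoulli($x$) variable for stream $k$, run $W^k$ from its current time until its increment first equals $1-x$ (success) or $-x$ (failure). Success has probability $x$. The elapsed time has mean $x(1-x)$ and second moment
$$x(1-x)\big(1+x(1-x)\big)/3\le x.$$
By the strong Markov property, the unused parts of the three paths remain independent Brownian motions. Let $\sigma^k_t$ be the total time used on $W^k$ through period $t$. Then $X^k_t=W^k(\sigma^k_t)$.

The processes $X^1$, $X^2$, $X^3$, $\sigma^1-A^1$ and $\sigma^2-A^2$ are martingales, and so is
$$\sigma^3_t-\nu\sum_{j\le t-\tau}m_jS_j=\sigma^3_t-A^3_t-\nu X^2_{t-\tau}.$$
Each has terminal variance at most $\mathbb E\sum_tx_t=O(c)$. Doob's inequality gives both bounds. ∎

### Two estimates

Let $\mathcal E$ be the event that $|\sigma^k_t-A^k_t|\le\delta\Delta$ for all $k$ and $t$. Lemma 2 and Markov's inequality give
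$$\mathbb P(\mathcal E^c)=O_{J,\delta}(1/c). \tag{7}$$

Let $G^k_j=\big(W^k(j\Delta)-W^k((j-1)\Delta)\big)/\sqrt\Delta$, and let $\mathrm{osc}^k_j$ be the oscillation of $W^k$ on $[(j-1)\Delta,j\Delta]$. With $k\le3$ and $j\le J+2$, define
$$\Xi=5\max_{k,j}\mathrm{osc}^k_j+\sqrt\Delta\sum_{k,j}\big|G^k_j-\langle G^k_j\rangle\big| .$$
Each oscillation has fourth moment $O(\Delta^2)$, so their maximum has mean $O(J^{1/4}\sqrt\Delta)$. The second term has mean $O(\sqrt\Delta)$. Since $\Delta=O(c/J)$,
$$\mathbb E\,\Xi=O(J^{-1/4}\sqrt c). \tag{8}$$

### Proof of Lemma 3

*Truncation.* Let $\pi$ follow a deterministic optimal policy, but close for good just before $\sum_tx_t$ would exceed $2c/\beta$. Under $\pi$, the number of fitting sales minus $\beta\sum_{j\le t}x_j$ is a martingale in the filtration that reveals fits at once. Its variance is at most $2c$. If the truncation occurs, this martingale ends at or below $c-(2c-1)$, which has probability $O(1/c)$. The booked revenue forgone is at most $c$. So $\pi$ earns at least $V^*-O(1)$.

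*A randomized plan.* The plan privately samples each $W^k$ on $[0,2\Delta]$. On drawing the $j$th signal of stream $k$, it samples the next piece of $W^k$, of length $\Delta$, conditioned on $\langle G^k_{j+2}\rangle$ being equal to that signal. For the analysis, continue each path in the same way using signals that are never drawn. The $W^k$ are then independent Brownian motions, and during period $t$ the plan knows $W^k$ on $[0,(n^k_{t-1}+2)\Delta]$.

The plan simulates $\pi$ on these paths as in Lemma 2 and copies its actions. If the simulation needs a part of a path that is not yet known, the plan closes for good. At every checkpoint, including those after closing, it draws signals until $n^k_t=\lfloor A^k_t/\Delta\rfloor$.

Its clocks never exceed $2c/\beta\le J\Delta$, and they advance by at most $\delta\Delta$ between checkpoints. The plan is therefore $\delta$-admissible, and it satisfies $A^k_t\le(n^k_{t-1}+1+\delta)\Delta$.

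*Its value.* Let $\mathcal E$ refer to the full run of $\pi$ on $W$. On $\mathcal E$, induction on $t$ gives
$$\sigma^k_t\le A^k_t+\delta\Delta\le(n^k_{t-1}+2)\Delta,$$
so the plan copies $\pi$ throughout. Also $\sigma^k_t\ge(n^k_t-1)\Delta$. Up to quantization error, $Y^k_t$ equals $W^k((n^k_t+2)\Delta)-W^k(2\Delta)$. Hence $|X^k_t-Y^k_t|\le\Xi$ on $\mathcal E$.

Since $\pi$ is feasible, $I_t+\Psi_t(X)\le c$. On $\mathcal E$ the payoff (1) is thus at least $\sum_tr_t-4\Xi$. Off $\mathcal E$, both the payoff and the sum $\sum_tr_t$ under $\pi$ are $O_J(c)$ in absolute value. By (7) and (8), the randomized plan has the claimed value.

The private randomness is independent of the signals. Fixing it suitably gives a deterministic plan of at least the same value. ∎

### Proof of Lemma 4

*Enumeration.* An admissible plan is an $H$-ary tree of depth at most $3J$. Each internal node is labeled by the stream and checkpoint of a signal. Each node carries the actions for the periods after its parent's checkpoint, up to its own. The root starts at period 1, and the leaves end at $T$.

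Call the labeled tree without its actions a *skeleton*. There are $O_{J,\delta}(T/c)$ checkpoints and $O_J(1)$ nodes, hence $(2+T/c)^{O_{J,\delta}(1)}$ skeletons.

A skeleton fixes the probability of each leaf and the values of $n^k_t$ and $Y^k_t$ along the path to it. An action enters (1) and (a)–(c) only through the vector
$$\big(r_t,\ x_t,\ m_tx_t,\ (1-m_t)x_t(1-x_t),\ m_tx_t(1-x_t)\big)\in[-1,1]^5 .$$
Allow a convex combination of these vectors in each period of each node. The constraints are then linear, and the value is concave and piecewise linear. Maximizing it is a linear program. Solve this program for every skeleton and keep the best solution.

*Rounding.* Process the periods of a node in order, maintaining two properties:

1. The processed periods have the same vector total as in the linear programming solution.
2. At most five of them are mixed.

When adding a period makes six mixed, replace these six mixtures by a basic feasible solution of the eleven equations that fix their vector total and their six weight sums. At most eleven weights are positive, so some period becomes pure. Pure periods are never changed again. At the end, round the remaining mixed periods arbitrarily.

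The partial sum through period $t$ was exact just after $t$ was processed, and at most five of its terms changed later. Its error is thus at most 10 in each coordinate. Along a path of the tree the error is at most $10(3J+1)$, which is below $\delta\Delta$ for large $c$. The rounded plan is therefore $2\delta$-admissible, and each payoff changes by $O(J)$. ∎

### Proof of Lemma 5

*All leaves have similar payoffs.* Play the action sequence of one leaf without feedback. This is an unconstrained policy. By Lemma 2 and the bound $|Y^k_t|=O_J(\sqrt c)$, its penalized value is within $O_J(\sqrt c)$ of the leaf's payoff. Lemma 1 then shows that every payoff is at most $V^*+O_J(\sqrt c)$.

Each leaf has probability at least $H^{-3J}$, and the mean payoff is at least $V^*-\sqrt c$. Hence
$$\text{every leaf has payoff }V^*+O_J(\sqrt c). \tag{9}$$

*Coupling.* Simulate the implementation as in Lemma 2, and let $\Pi=\sum_tr_t-D$. Let $\Pi'$ be the payoff when the plan instead receives $\langle G^k_j\rangle$ as the $j$th signal of stream $k$. Then $\mathbb E\,\Pi'=U$.

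Let $\mathcal G$ be the event that $\mathcal E$ holds and that, for all $k$ and $1\le j\le J$:

- $|W^k(j\Delta+u)-W^k(j\Delta)|\le\delta^{1/4}\sqrt\Delta$ whenever $|u|\le3\delta\Delta$;
- $G^k_j$ is farther than $3\delta^{1/4}$ from every interval endpoint.

By (7), Brownian scaling with Markov's inequality, and the bounded normal density,
$$\mathbb P(\mathcal G^c)=O_J(\delta^{1/4})+O_{J,\delta}(1/c).$$

On $\mathcal G$, condition (c) gives $|\sigma^k_t-j\Delta|\le3\delta\Delta$ when the $j$th signal of stream $k$ is drawn. The argument in (2) is then within $2\delta^{1/4}$ of $G^k_j$, so the supplied signal is $\langle G^k_j\rangle$. The two runs reach the same leaf.

Clocks are nondecreasing, so (b) and (c) give $(n^k_t-1)\Delta\le\sigma^k_t\le(n^k_t+2)\Delta$ on $\mathcal G$. Up to quantization error, $Y^k_t$ equals $W^k(n^k_t\Delta)$. Hence $|X^k_t-Y^k_t|\le\Xi$, and $\Pi\ge\Pi'-4\Xi$ on $\mathcal G$.

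On every outcome, (9) gives
$$\Pi\ge\Pi'-O_J(\sqrt c)-4\max_{k,t}|X^k_t| .$$
By Lemma 2 and the Cauchy–Schwarz inequality,
$$\mathbb E\big[(\Pi'-\Pi)\mathbf 1_{\mathcal G^c}\big]\le O_J\Big(\sqrt{c\,\mathbb P(\mathcal G^c)}\Big).$$
Combining this with (8) proves the lemma. ∎

### Proof of Theorem 1

(i) Compute the plan of Lemma 4, implement it by (2), and apply Lemma 1. For large $J$ and then large $c$, Lemmas 3 and 4 give $U\ge V^*-\sqrt c$, so Lemma 5 applies. The loss and $|U-V^*|$ are both at most
$$O(J^{-1/4}\sqrt c)+O_J(\delta^{1/8}\sqrt c)+O_{J,\delta}(1).$$
Choose $J$, then $\delta$, then $c_0$, so that this is at most $\varepsilon\sqrt c$ for $c\ge c_0$. For $c<c_0$, solve the dynamic program exactly as in Section 3.3.

(ii) If $T\le Cc$ and $c\ge c_0(\varepsilon)$, the running time is a constant $\phi(\varepsilon)$ times a fixed polynomial. All the bounds above are effective, so we may take $J$, $\delta$, $c_0$ and $\phi$ to be computable from $\varepsilon$. Spend $c$ steps computing them for $\varepsilon=1,1/2,1/3,\dots$. Use the smallest $\varepsilon$ found with $c_0(\varepsilon)\le c$ and $\phi(\varepsilon)\le c$, and close throughout if there is none. This takes polynomial time, and the chosen $\varepsilon$ tends to zero as $c\to\infty$. ∎

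### Proof of Lemma 6

Nothing random is observed in the first half. The decisions there amount to a set of at most $c$ customers and an MBG choice for each. Make three changes.

1. Add an MBG to every sale. This costs nothing and can only add stock.
2. Sell each unit that would be carried over to an unserved first-half customer, with an MBG. This gains at least $3/4$. By imitating the old second-half policy, the retailer misses at most one sale, worth at most $1/2$.
3. While some customer of batch 0 is unserved, move a sale to her from a later batch. Revenue rises because $w_i<1$. The unit returns earlier with the same probability, so the old second-half policy can again be imitated. ∎

### Proof of Lemma 7

Let $\xi_i$ be the number of returns from batch $i\ge1$, minus $qKy_i$, divided by $s$. The second-half supply is $z+s\sum_i\xi_i$. The $\xi_i$ are independent of one another and of $Z$.

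Let $\chi$ be the sum of the $\xi_i$ over a set of batches whose $y_i$ add up to $u\le1$. The binomial moment formulas and Hoeffding's inequality give
$$\mathbb E\chi=0,\quad \mathbb E\chi^2=\nu u,\quad \mathbb E\chi^4=3\nu^2u^2+O(1/K),\quad \mathbb P(|\chi|>x)\le2e^{-2x^2}. \tag{10}$$
In particular, $\mathbb E\chi^6=O(1)$.

**Part (i).** Revenue is at most $\Gamma$ of the supply, and $\Gamma$ is concave. Jensen's inequality gives $U\le\Gamma(z)$.

For the other bound, fix a set of $z$ customers of highest value and serve them while stock lasts. The $2K$ premium customers come in the last slot. So at most $(z-2K)^+\le\Lambda$ members of the set come earlier, and none of those is missed. In the last slot, at most $s|\sum_i\xi_i|$ members are missed. By (10), the expected shortfall is at most $s$.

**Part (ii).** Write $f=f_e$ and $\eta=\eta_e$, and put
$$\xi^-=\sum_{i<i_e}\xi_i,\qquad \xi=\sum_{i_e\le i\le j_e}\xi_i,\qquad \xi^+=\sum_{i>j_e}\xi_i .$$

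*Step 1: accounting.* Consider any deterministic second-half policy. In group $e$, suppose it serves $\varphi$ flat customers, $Rs+sa$ customers of the first ladder, and $Rs+sb$ of the second. Then $|a|,|b|\le R$.

Outside group $e$, exactly $\ell_{e-1}$ customers have value above $p_e$. Let $o_1$ count those left unserved. Let $o_2$ count the unsold units together with the sales outside group $e$ at values below $p_e$. Put
$$d=\frac{o_2-o_1}s,\qquad \zeta=\xi^-+\frac{z-\ell_{e-1}-2Rs-\varphi}s .$$
Counting units gives
$$a+b+d=\zeta+\xi+\xi^+ . \tag{11}$$
The flat customers come in slot $i_e-1$, so $\zeta$ is independent of $(\xi,\xi^+)$. The first ladder comes in slot $j_e$, so $a$ is independent of $\xi^+$.

Revenue equals $p_e$ times the supply, plus $\sum(w-p_e)$ over the customers served, minus $p_e$ for each unsold unit. Since $z$ is interior,
$$\Gamma(z)=p_ez+\sum(w-p_e)^+,$$
where the sum runs over all second-half customers.

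By telescoping, the best $Rs+sa$ customers of the first ladder contribute $\gamma sf(a)$ less than that ladder's total of $(w-p_e)^+$. For the second ladder the shortfall is $\gamma sb^2$. Each item counted in $o_1$ or $o_2$ costs at least $3R\gamma$. Therefore
$$\text{revenue}\le\Gamma(z)+p_es\sum_i\xi_i-\gamma s\big[f(a)+b^2+3R|d|\big]. \tag{12}$$
Equality holds if $o_1=o_2=0$ and each ladder is served from the top.

Let $\mathcal H$ be the event that $|\xi^-|,|\xi|,|\xi^+|\le R/2$. By (10), its complement has probability at most $6e^{-N^6/2}$. Every random variable below is bounded by a fixed power of $c$, and $\log c=O(N)$. So the complement of $\mathcal H$ contributes $O(R^{-4})$ to each expectation.

*Step 2: no policy does better.* Work on $\mathcal H$. The function $a\mapsto f(a)-\xi a$ is 1-strongly convex on $[-R,R]$. At $a=\xi/2$ it has value $-\xi^2/4+\eta\xi^4/16$ and derivative $\eta\xi^3/2$. Thus
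$$f(a)\ge\xi a-\frac{\xi^2}4+\frac{\eta\xi^4}{16}-\frac{\eta^2\xi^6}8 .$$
Let $\mu=\xi+2\xi^+$. Since $|\mu|\le3R$,
$$b^2+3R|d|\ge\mu(b+d)-\mu^2/4 .$$
Adding these inequalities and using (11),
$$f(a)+b^2+3R|d|\ \ge\ \mu\zeta-2\xi^+a+2\xi\xi^++\frac{\xi^2}2+(\xi^+)^2+\frac{\eta\xi^4}{16}-\frac{\eta^2\xi^6}8 .$$
The first three terms on the right have mean zero by independence. The last has mean $O(R^{-4})$. Taking expectations in (12) gives
$$\frac{\Gamma(z)-U(z,y)}{\gamma s}\ \ge\ \mathbb E\Big[\frac{\xi^2}2+(\xi^+)^2+\frac{\eta\xi^4}{16}\Big]-O(R^{-4}). \tag{13}$$

*Step 3: a matching policy.* Outside group $e$, serve exactly the customers with value above $p_e$. Within the group, choose
$$\varphi=z-\ell_{e-1}-2Rs+\lfloor s\xi^-\rfloor,\qquad sa=\lfloor s\xi/2\rfloor,$$
and choose $b$ so that (11) holds with $d=0$. Serve each ladder from the top. Each choice uses only returns already seen. If an instruction cannot be carried out, close for good.

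On $\mathcal H$ this never happens. Because $z$ is interior, $\varphi$ lies between zero and the number of flat customers. Both $a=\xi/2+O(1/s)$ and $b=\xi/2+\xi^++O(1/s)$ lie in $[-R,R]$. Planned sales equal the supply, which is at most $\Lambda+K$, and they include the $2K$ premium customers of the last slot. Sales before that slot are thus covered by the $\Lambda$ units already in stock in slot 0.

So on $\mathcal H$ equality holds in (12), and the bracket there equals
$$\frac{\xi^2}4+\frac{\eta\xi^4}{16}+\Big(\frac\xi2+\xi^+\Big)^2+O(R/s).$$
Since $s\ge R^5$, its mean matches the right side of (13) up to $O(R^{-4})$. By (10), that expectation is
$$\nu\sum_i\alpha_{ei}y_i+\frac{3\eta\nu^2}{16}\,y[i_e,j_e]^2+O(R^{-4}).$$
Finally, $3\eta/16=\theta_e/(64R^2)$. ∎

### Proof of Proposition 1

The forecast $Z$ is observed before any second-half customer arrives, and its law does not depend on $y$. Hence
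$$V(y)=M+K\sum_iw_iy_i+\mathbb E\,U(Z,y).$$
By (6) and the bound on the atoms of $Z$, the forecast is interior to group $e$ with probability $1/n+O(R/L)$. It is interior to no group with probability $O(nR/L)$. Lemma 7 and (4) now give
$$\mathbb E\,U(Z,y)=\mathbb E\,\Gamma(Z)-\frac{\gamma s\nu}n\sum_{e,i}\alpha_{ei}y_i+\kappa Q(y)+O\Big(\frac{\gamma s}{R^4}+\frac{snR}L\Big).$$
By (5) and $K=s^2$, the linear term cancels against $K\sum_i(w_i-3/4)y_i$. The error term divided by $\kappa$ is
$$O\big(n/R^2+n^3R^4/L\big)=O(N^{-4}).\qquad ∎$$

### Proof of Theorem 2

*Step 1: values.* Let $\hat V$ be the optimal revenue of the instance in Section 5.1. By Lemma 6, $\hat V=\max_yV(y)$. Rounding a maximizer in (3) to multiples of $1/K$ changes $Q$ by $O(N/K)$. Proposition 1 therefore gives
$$\hat V=C_0+\kappa\big[1-1/\omega+O(N^{-4})\big].$$
Distinct possible values of $1-1/\omega$ differ by at least $N^{-2}$. So an estimate of $\hat V$ to within $\kappa/(8N^2)$ determines $\omega$. The instance, $C_0$ and $\kappa$ can all be computed in time polynomial in $c$.

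*Step 2: policies.* Suppose a possibly randomized policy loses at most $\kappa/(8N^2)$. Run it through the first half, and apply Lemma 6 to obtain a schedule $y$. The quantity $\hat V-V(y)$ is nonnegative and has mean at most $\kappa/(8N^2)$. With probability at least $1/2$ it is at most $\kappa/(4N^2)$, and then
$$Q(y)>1-1/\omega-N^{-2}\ge1-1/(\omega-1).$$
To decide whether $\omega\ge k$ for a given $k\ge2$, accept if $Q(y)>1-1/(k-1)$. By (3), this test never accepts when $\omega<k$. When $\omega\ge k$ it accepts with probability at least $1/2$, and with certainty if the policy is deterministic.

*Step 3: the hassle cost.* Give a customer of value $w$ the valuation $(h+(\beta-h)w)/\beta\in[0,1]$. Selling to her at that perceived price earns $(\beta-h)w+h$ without an MBG and $(\beta-h)w+\beta h$ with one. In both cases the second term is $h$ times the probability that the unit is never returned.

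At most $c$ sales are never returned. So a policy earns at most $hc$ plus $\beta-h$ times its revenue in the sense of Section 5.1. Equality holds if it charges full valuations, offers no MBG in the second half, and sells all leftovers to the salvage customers. Some optimal policy of Section 5.1 does this. Hence
$$V^*=hc+(\beta-h)\hat V .$$
Errors and losses thus transfer to Steps 1 and 2 at the cost of the constant factor $1/(\beta-h)$.

*Step 4: the scale.* We have $\kappa=\Omega(s/(n^2R^3))=\Omega(sN^{-13})$ and $\sqrt c\le2N^{22}s$. Therefore
$$\kappa/N^2=\Omega\big(\sqrt c\,N^{-37}\big). \tag{14}$$

For (i) and (ii), let $s$ be the denominator of $\beta$ times $N^{\lceil19/\varepsilon\rceil}$. Then $c$ is polynomial in $N$, and $c^\varepsilon\ge N^{38}$. By (14), $c^{1/2-\varepsilon}=o(\kappa/N^2)$. The clique problem is NP-complete, so Steps 1 and 2 prove both parts.

For (iii), let $s$ be the denominator of $\beta$ times $2^{\lceil N/\log N\rceil}$. Then $\log c=\Theta(N/\log N)$, and (14) gives $\sqrt c/(\log c)^{38}=o(\kappa/N^2)$. Step 2 would decide the clique problem in time $c^{O(1)}=2^{o(N)}$. ∎

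### Proof of Proposition 2

(i) Replace each price by a lottery over its two neighboring grid prices that has the same sale probability. The law of sales and returns is unchanged, and each sale earns at most $1/k$ less. The restricted problem is the finite-support instance obtained by rounding valuations down to the grid. Take $k=\lceil2T/\varepsilon\rceil$ and apply Theorem 1(i) with $\varepsilon/2$. For Theorem 1(ii), take $k=T$.

(ii) Replace each deterministic valuation $v$ by the uniform distribution on
$$\big[(1-1/T)v,\ (1-1/T)v+1/T\big]\subseteq[0,1].$$
A policy for the old instance can be imitated by pricing at the lower endpoints. A policy for the new instance can be imitated in the old one by serving each customer with the same probability. Each imitation loses at most $1/T$ per period.

The optimal values thus differ by at most 1. A policy for the new instance yields a randomized policy for the old one whose loss is larger by at most 2. These constants do not affect the proof of Theorem 2. ∎

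### Proof of Proposition 3

Run any feasible policy on a shadow system with simulated returns. Use its perceived prices without an MBG until the real stock is gone.

Counting all shadow sales at their revenue without an MBG adds $qh$ per MBG sale. In expectation this is $h$ per shadow return, including returns due after the season. The number of shadow sales is at most $c$ plus the number of these returns. So at most one sale is missed per return, and each missed sale is worth at most $\beta\le h$. Expected revenue therefore does not fall.

Without MBGs the state is the stock level, and backward induction takes polynomial time. ∎
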